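\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hy}{\mathcal H}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\mavg}{m_{\mathrm{avg}}}
\newcommand{\mwc}{m_{\mathrm{wc}}}
\newcommand{\mrob}{m_{\mathrm{rob}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}

\title{Limits of Hypothesis Elicitation:\\ a Littlestone Dimension Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Wei proposed paying the participants in federated learning with the Correlated Agreement (CA) score of their classifiers on unlabeled data. Their truthfulness proof covers agents who relabel their predictions, but an agent who submits a classifier can submit any function. We determine how far the guarantee extends to this strategy space. In realizable binary classification with a public feature distribution and roughly balanced labels, some fixed number of training examples per agent gives CA an accurate equilibrium on every instance if and only if the concept class has finite Littlestone dimension. For thresholds on an interval we give a prior under which every equilibrium has error above a constant, however much data the agents hold. For dual Littlestone dimension $k$ and worst-case error $\eps$, the number of examples needed is $\widetilde\Theta(2^k/\eps)$ for the hardest classes, which include halfspaces on $\{0,1\}^k$. The characterization and this rate also hold for the best mechanism that is strictly truthful for all priors in the presence of a constant rate of adversaries.
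\end{abstract}

\section{Introduction}

A company that collects classifiers from its users often has unlabeled data on which to compare them, but no labels with which to check them. Liu and Wei \cite{LW} proposed to score each submitted hypothesis against that of a peer, using Correlated Agreement (CA) \cite{DG,SAFP}. Their Theorem 4 states that truthful reporting is then a Bayesian Nash Equilibrium, and their Theorem 7 extends this to populations containing adversaries.

The proof of truthfulness compares the local hypothesis with reports obtained by passing its predictions through a transition matrix. The definition of truthfulness in \cite{LW} asks for more, because it allows every hypothesis as a deviation. An agent can, for instance, move her decision boundary toward the place where it pays best. That one training algorithm fails this test need not be a problem, since the agents might settle on another accurate one. We therefore ask: \emph{For which concept classes is there any accurate training algorithm that agents will follow in equilibrium, and how much data does it need?}

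With verification the question is easy. If accuracy is paid directly, each agent reports her Bayes optimal predictor, and $\widetilde O(v/\eps)$ examples give average error $\eps$ for a class of VC dimension $v$. Without verification we obtain the following.

\paragraph{Classes that cannot be elicited} If the Littlestone dimension is infinite, no sample size gives CA an accurate equilibrium on every instance. This covers thresholds and halfspaces over real features, and every model class containing them. The result applies to all equilibria, including mixed and asymmetric ones, and to any number of agents.

\paragraph{Classes that can be elicited} If the Littlestone dimension is finite, accurate equilibria exist. For dual Littlestone dimension $k$, we show that $\widetilde O(2^k/\eps)$ examples give error $\eps$ on every target, and that $\Omega(2^k/\eps)$ can be necessary. Halfspaces on $\{0,1\}^k$ need this many, although their VC dimension is $k+1$.

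\medskip
We also ask whether another mechanism could do better. Among mechanisms that are strictly truthful for all priors and tolerate a constant rate of adversaries, CA is optimal for every class up to a factor of $v$ and logarithms. All proofs are in the Appendix.

\subsection{Related works}

\paragraph{Information elicitation} CA was developed in \cite{DG,SAFP}. Witt et al.\ \cite{Witt} recently applied the same score to federated learning and proved strict truthfulness and robustness, again for strategies that map labels to labels. Zheng, Yu and Chen \cite{ZYC} study which reports can be elicited when signals are independent across tasks. Here a single training set determines an agent's predictions on all tasks. Gao, Wright and Leyton-Brown \cite{GWL} show that commonly observed features create well-paid uninformative equilibria. Our question is whether a good equilibrium exists at all.

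The closest work is by Frongillo, Kash and Monroe \cite{FKM}. They show that when a real-valued signal is mapped to a coarse report, most symmetric threshold strategies are not equilibria of CA and related mechanisms. The same instability underlies our lower bounds. We treat reports that are functions, rule out all accurate strategy profiles, and identify the classes for which the instability can be avoided.

\paragraph{Coordination under incomplete information} Our chain arguments adapt the contagion argument of \cite{Rub,MRS}. Shifting a strategy along the signal space is a device from global games \cite{FMP}. Building an equilibrium from types who are confident about one another follows Monderer and Samet \cite{MS}.

\paragraph{Stability in learning} Finite Littlestone dimension characterizes online learning \cite{Lit}, private and globally stable learning \cite{ALMM,BLM}, and learning with boundedly many mind changes \cite{MM}. The lower bounds for privacy and global stability rely on an unknown feature distribution, since with a known one a VC class can be replaced by a finite cover. Ours hold when it is known. Our upper bounds use the rank-splitting idea of Malliaris and Shelah \cite{MSh}, and the encoding of label sequences by mistakes due to Ben-David, P\'al and Shalev-Shwartz \cite{BPS}.

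\section{Formulation}

Let $\Hy$ be a class of functions from a feature space to $\{0,1\}$, and let $\D$ be a feature distribution. Except in Theorem \ref{thm:thresholds}(b), $\D$ has finite support, and we identify functions that agree on the support. Write $\dist(f,g)=\D(f\ne g)$. CA pays nothing in expectation against a constant classifier, so we consider targets that use both labels:
\[
\Hy_\D=\{c\in\Hy:\ 1/4\le \D(c=1)\le 3/4\}.
\]
An \emph{instance} consists of $\D$ and a prior $\pi$ on $\Hy_\D$, both known to the agents.

There are $K\ge2$ agents, and none of our bounds depends on $K$. A target $c\sim\pi$ is drawn. Each agent $i$ independently receives a \emph{sample} $Z_i$ of $m\ge1$ i.i.d.\ examples $(X,c(X))$ with $X\sim\D$. She reports a hypothesis $f_i$, which may be any $\{0,1\}$-valued function. A strategy is a randomized map from samples to hypotheses, that is, a training algorithm. An \emph{equilibrium} is a Bayesian Nash Equilibrium of this game. The error of a strategy profile at $c$ is
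\[
\err(c)=\frac1K\sum_{i=1}^K\E[\dist(f_i,c)\mid c].
\]
Its \emph{average error} is $\E_{c\sim\pi}\err(c)$, and its \emph{worst-case error} is the maximum of $\err(c)$ over the support of $\pi$.

\begin{definition}
$\mavg(\eps)$ is the least $m$ for which, on every instance, CA has an equilibrium of average error at most $\eps$. It is infinite if there is no such $m$. We define $\mwc(\eps)\ge\mavg(\eps)$ in the same way with worst-case error.
\end{definition}

\subsection{Correlated Agreement}

For positively correlated binary reports the sign matrix of CA is the identity, and we use this form throughout. The designer picks a uniformly random peer $j\ne i$, draws independent unlabeled points $X,X',X''\sim\D$, and pays
\[
\one\big(f_i(X)=f_j(X)\big)-\one\big(f_i(X')=f_j(X'')\big),
\]
summed over any number of tasks. The expectation per task is $2\Cov(f_i,f_j)$, where the covariance is under $\D$. We drop the constant factor.

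Let $b(x)=\PP(f_j(x)=1\mid Z_i)$ be agent $i$'s belief about the random peer, and let $\bar b=\E_\D b$. Reporting $f$ earns $\sum_x\D(x)f(x)(b(x)-\bar b)$. Hence $f$ is a best response exactly when
\begin{equation}\label{eq:br}
f(x)=1\ \text{ wherever } b(x)>\bar b,\qquad f(x)=0\ \text{ wherever } b(x)<\bar b .
\end{equation}

\subsection{Dimensions of a class}

We write $v$ for the VC dimension of $\Hy$. Consider a complete binary tree with points at its internal nodes. A concept $c$ follows a path by going left at $x$ if $c(x)=0$ and right otherwise. The \emph{Littlestone dimension} $d\ge v$ is the largest depth of such a tree in which every root-to-leaf path is followed by a member of $\Hy$. Exchanging the roles of points and concepts gives the \emph{dual Littlestone dimension} $d^*$.

A \emph{ladder of length $n$} consists of points $x_0,\dots,x_{n+1}$ and concepts $c_0,\dots,c_n\in\Hy$ with $c_t(x_l)=\one(l\le t)$. Besides Sauer's lemma and Nash's theorem, we use three known facts.
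\begin{itemize}
\item[(F1)] If $d=\infty$, then $\Hy$ contains ladders of every length (Shelah; see \cite{ALMM}).
\item[(F2)] If $d<\infty$, some deterministic online learner makes at most $d$ mistakes on every sequence labeled by a member of $\Hy$ \cite{Lit}.
\item[(F3)] For a family of sets of VC dimension at most $w$, with probability at least $1-\delta$ a sample of $O\big((w\log(2/\alpha)+\log(2/\delta))/\alpha\big)$ i.i.d.\ points meets every member of mass at least $\alpha$ \cite{BEHW}.
\end{itemize}

\section{Classes that cannot be elicited}

\subsection{A first case: thresholds}

For a strategy profile, put $g_i^c(x)=\PP(f_i(x)=1\mid c)$. The mean payment when the target is $c$ equals
\[
V(c)=\avg_{i\ne j}\Cov(g_i^c,g_j^c).
\]
Suppose that an agent can edit her sample so that it appears to come from a nearby target. The next lemma says that, in equilibrium, the nearby target cannot be noticeably better paid.

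\begin{lemma}\label{lem:edit}
Let $c'$ be a random concept in the support of $\pi$, determined by $c$ and an agent's private coins, with $\dist(c,c')\le\tau$. Suppose that without knowing $c$ the agent can transform her sample into one which, given $(c,c')$, is distributed as a sample of $c'$. Then every equilibrium satisfies $\E[V(c')-V(c)]\le(m\tau)^2$.
\end{lemma}

Accurate reports earn about $p(1-p)$, where $p=\D(c=1)$, so they are better paid when the target is more balanced. For thresholds, a sample can be edited to make the target more balanced. This gives our first result.

\begin{theorem}\label{thm:thresholds}
(a) If $\Hy$ contains a ladder of length $n\ge100m^2$, there is an instance on which every equilibrium of CA has average error greater than $10^{-3}$.

(b) Let $\D$ be uniform on $[0,1]$, and let the target be $c_\theta(x)=\one(x\le(1+\theta)/4)$, where $\theta\in[0,1]$ has density $2\theta$. For every $m$, every equilibrium of CA in measurable strategies has average error at least $1/576$.
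\end{theorem}

Thus no training algorithm with vanishing error is truthful on the instance in (b) once $m$ is large. The deviation in the proof only reports hypotheses that the agent's own strategy produces on other samples. The theorem therefore remains true if each agent is confined to a hypothesis space of her own.

\subsection{General classes: chains of concepts}

What matters about thresholds is that distant concepts are connected by small steps.

\begin{definition}
A \emph{chain} is a sequence $c_0,\dots,c_n\in\Hy_\D$. Its \emph{step} is $\max_t\dist(c_{t-1},c_t)$ and its \emph{span} is $\dist(c_0,c_n)$. Let $\tau_\Hy(\eps)$ be the infimum of the step over all $\D$ and all chains of span at least $\eps$. If there is no such chain, set $\tau_\Hy(\eps)=1$.
\end{definition}

\begin{theorem}\label{thm:chain}
Let $0<\eps\le10^{-3}$. Suppose a chain has span at least $100\eps$ and step at most $1/(40m)$. Then there is a prior on the chain under which every equilibrium of CA has worst-case error greater than $\eps$. Consequently $\mwc(\eps)\ge1/(40\,\tau_\Hy(100\eps))$.
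\end{theorem}

Unlike Theorem \ref{thm:thresholds}, this does not rely on a change in class proportions. It applies even when every target has the uniform label prior assumed in the accuracy results of \cite{LW}.

\section{Classes that can be elicited}

Partition $\Hy_\D$ into cells. Call a sample \emph{decisive} if all members of $\Hy_\D$ consistent with it lie in one cell. We say that $m$ examples \emph{$(\eps,\delta)$-separate} $\Hy_\D$ if there is a partition into cells of diameter at most $\eps$ such that, under every target, the sample is decisive with probability at least $1-\delta$.

Given such a partition, fix a representative of each cell. The \emph{cell protocol} asks an agent with a decisive sample to report the representative of her cell. It does not depend on the prior.

\begin{lemma}\label{lem:cell}
Suppose $m$ examples $(\eps,\delta)$-separate $\Hy_\D$, with $\delta\le1/10$. Under every prior, the representative is the unique best response of an agent with a decisive sample when her peers follow the cell protocol. This holds whatever they report on other samples, and even if each is independently replaced by an adversary with probability at most $1/10$. Moreover, CA has an equilibrium of worst-case error at most $\eps+\delta$.
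\end{lemma}

It remains to find the partition. A chain can flip the same point many times, so it need not resemble a ladder. Even so, a chain with very small steps forces a large Littlestone dimension.

\begin{lemma}\label{lem:gap}
If $d<\infty$, then $\tau_\Hy(\eps)\ge\eps\cdot40^{-10d-20}$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $\eps,\delta\in(0,1/10]$ and all $\D$, $m$ examples $(\eps,\delta)$-separate $\Hy_\D$ in each of the following cases:
\begin{itemize}
\item[(a)] $\tau=\tau_\Hy(\eps)>0$ and $m\ge C\big(v\log(2/\tau)+\log(1/\delta)\big)/\tau$;
\item[(b)] $d^*\le k$ for an integer $k\ge1$, and $m\ge Ck^4\,2^k\log\big(1/(\eps\delta)\big)/\eps$.
\end{itemize}
\end{theorem}

Part (b) has no factor of $v$, which can itself be as large as $2^k$. The proof avoids it by showing that the regions a sample must hit have mass at least proportional to their complexity.

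\subsection{Robust elicitation}

We now allow arbitrary mechanisms, and ask for strict truthfulness in the presence of adversaries. Fix $\D$. A \emph{mechanism} gives each agent a finite set of messages, a rule that decodes messages into hypotheses, and an expected payment that is any function of the $K$ messages. A \emph{protocol} gives agent $i$ a map $A_i$ from samples to recommended messages or to the symbol $\bot$, meaning no recommendation. Both may depend on $\Hy$, $\D$ and $m$, but not on $\pi$.

In a \emph{$\gamma$-corrupted play}, the peers act independently given the target. With probability $\gamma$, peer $j$ sends a message drawn from an arbitrary distribution. Otherwise he sends $A_j(Z_j)$, or an arbitrary random message if $A_j(Z_j)=\bot$.

\begin{definition}
A protocol is \emph{strictly $\gamma$-robust} if, for every prior, every $\gamma$-corrupted play and every sample $Z_i$ of positive probability with $A_i(Z_i)\neq\bot$, the message $A_i(Z_i)$ is agent $i$'s unique best response. It has \emph{error $\eps$} if, for every $c\in\Hy_\D$ and every $i$, with probability greater than $1/2$ agent $i$ is recommended a message that decodes to within $\eps$ of $c$.
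\end{definition}

The mechanism and protocol may also depend on a public random seed. Robustness is then required for each seed, and the probability in the error condition includes the seed. Let $\mrob(\eps)$ be the least $m$ for which every $\D$ admits a mechanism with a strictly $\frac1{10}$-robust protocol of error $\eps$. By Lemma \ref{lem:cell}, CA with the cell protocol qualifies.

\begin{theorem}\label{thm:robust}
Let $0<\gamma<1$. If a chain has span greater than $2\eps$ and step at most $\gamma/m$, then no mechanism has a strictly $\gamma$-robust protocol of error $\eps$. Consequently $\mrob(\eps)\ge1/(10\,\tau_\Hy(3\eps))$.
\end{theorem}

Strictness cannot be dropped, because a constant payment makes every protocol weakly truthful.

\section{The sample complexity of elicitation}

Combining the two directions gives our main result.

\begin{theorem}\label{thm:main}
Let $0<\eps\le10^{-3}$, and let $m^*$ denote either $\mwc$ or $\mrob$.
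\begin{itemize}
\item[(a)] Each of $\mavg(\eps)$, $\mwc(\eps)$ and $\mrob(\eps)$ is finite if and only if $\Hy$ has finite Littlestone dimension.
\item[(b)] For every class of finite Littlestone dimension, with $\tau=\tau_\Hy(\eps/2)$,
\[
\frac1{40\,\tau_\Hy(100\eps)}\le m^*(\eps)\le O\left(\frac{v\log(2/\tau)+\log(1/\eps)}{\tau}\right).
\]
\item[(c)] Let $k\ge2$. Every class with $d^*\le k$ has $m^*(\eps)=O(k^4\,2^k\log(1/\eps)/\eps)$. Halfspaces on $\{0,1\}^k$ have $d^*\le k$ and $m^*(\eps)=\Omega(2^k/\eps)$.
\item[(d)] At $\eps=10^{-3}$, the largest value of each of the three quantities over classes with $d\le k$ is $2^{\Theta(k)}$.
\end{itemize}
\end{theorem}

\section{Concluding remarks}

The truthfulness of CA extends from relabelings to arbitrary hypotheses, with an accurate training algorithm, exactly for the online learnable classes. The cost in data can be exponential in the dimension.

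Our positive results assume noiseless labels and a public feature distribution. They do not address computation or remove the uninformative equilibria of CA. Our negative results concern exact equilibria, the notion used in \cite{LW}, and we have not optimized their constants. They do not extend to approximate equilibria with a fixed tolerance: if all agents have expected error $e$, replacing the peer by the target changes any expected payment by at most $e$, so no deviation gains more than $3e$ ex ante.

One quantitative gap remains. For the class formed by a ladder of length $n$, and $\eps=10^{-3}$, we have shown $\mwc=\widetilde\Theta(n)$, but only that $\mavg$ lies between $\Omega(\sqrt n)$ and $\widetilde O(n)$.

\section*{Appendix}

We repeatedly use the following consequence of the union bound. A sample of $c$ is consistent with $c'$ with probability at least $1-m\dist(c,c')$. In particular, by giving the two targets the same unlabeled points,
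\begin{equation}\label{eq:lip}
|g_i^{c'}(x)-g_i^c(x)|\le m\dist(c,c')\quad\text{for all }x .
\end{equation}

\subsection*{Proof for Lemma \ref{lem:edit}}

\begin{proof}
Put $\Delta_i=g_i^{c'}-g_i^c$. Agent $i$ can transform her sample and then apply her equilibrium strategy. Given $(c,c')$, her report is independent of her peers' reports and has mean $g_i^{c'}$. The deviation is not profitable, so
\[
\E\Big[\avg_{j:\,j\ne i}\Cov(\Delta_i,g_j^c)\Big]\le0\quad\text{for each } i.
\]
Covariance is symmetric and bilinear, so
\[
V(c')-V(c)=2\avg_{i\ne j}\Cov(\Delta_i,g_j^c)+\avg_{i\ne j}\Cov(\Delta_i,\Delta_j).
\]
The first term has nonpositive expectation. The second is at most $(m\tau)^2$ by \eqref{eq:lip} and the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:thresholds}}

\begin{proof}
For (a), give $x_0$ mass $1/4$, give $x_{n+1}$ mass $1/2$, and give each of $x_1,\dots,x_n$ mass $1/(4n)$. Let $\pi(c_t)=(t+1)/M$ with $M=(n+1)(n+2)/2$, and associate $\theta=t/n$ with $c_t$.

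In both parts $p=\D(c=1)=(1+\theta)/4\in[1/4,1/2]$. Put $z=2\theta-1$. Write $\langle\cdot\rangle$ for the uniform average over the possible values of $\theta$, and $\omega$ for the density of the prior with respect to this average. Then $\omega=2(t+1)/(n+2)$ in (a) and $\omega=2\theta$ in (b). In both cases $\omega\ge\min(1,2\theta)$. The average error is $\bar e=\langle\omega\err\rangle$.

\paragraph{Accuracy makes the payment increase with $\theta$} Let $V^\circ=p(1-p)=\frac14-\frac{(1-z)^2}{64}$, and let $e_i=\E_\D|g_i^c-c|$. The mean of the $e_i$ is $\err(c)$. Since $|\Cov(f,g)|\le\E_\D|f|$ when $g$ takes values in $[0,1]$,
\[
\Cov(g_i^c,g_j^c)=V^\circ+\Cov(g_i^c-c,g_j^c)+\Cov(c,g_j^c-c)\ge V^\circ-e_i-e_j .
\]
In the other direction, let $q_i=\E_\D g_i^c$. Then $V\le\avg_i\Var(g_i^c)\le\avg_i q_i(1-q_i)$. By concavity, $q_i(1-q_i)\le V^\circ+(1-2p)(q_i-p)\le V^\circ+e_i/2$. Also $q_i(1-q_i)\le1/4\le V^\circ+1/16$. Hence
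\[
V^\circ-2\err\le V\le V^\circ+\min\{\err/2,\ 1/16\}.
\]
Considering separately the ranges $\theta\ge1/2$, $1/12\le\theta<1/2$ and $\theta<1/12$, we obtain
\[
z(V^\circ-V)\le3\,\omega\err+\tfrac1{16}\one(\theta<1/12).
\]
The odd moments of $z$ vanish and $\langle z^2\rangle\ge1/3$, so $\langle zV^\circ\rangle=\langle z^2\rangle/32\ge1/96$. Therefore
\begin{equation}\label{eq:err}
3\bar e\ge\frac1{96}-\frac1{16}\big\langle\one(\theta<1/12)\big\rangle-\langle zV\rangle .
\end{equation}
It remains to bound $\langle zV\rangle$ in equilibrium.

\paragraph{Part (a)} The agent draws $l$ uniformly from $\{1,\dots,n\}$. She moves her examples at $x_1,\dots,x_{l-1}$ to $x_2,\dots,x_l$ respectively, keeping their labels. She moves those originally at $x_l$ to $x_1$ and labels them $1$. This permutation preserves $\D$. A sample of $c_t$ becomes a sample of $c_t$ if $l\le t$, and of $c_{t+1}$ if $l>t$.

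Put $w_t=(t+1)(n-t)/(nM)$, so that $w_{-1}=w_n=0$ and $w_{t-1}-w_t=(2t/n-1)/M$. Lemma \ref{lem:edit} and summation by parts give
\[
\Big(\frac m{4n}\Big)^2\ge\sum_{t=0}^{n-1}w_t\big(V(c_{t+1})-V(c_t)\big)=\sum_{t=0}^n(w_{t-1}-w_t)V(c_t)=\frac2{n+2}\langle zV\rangle .
\]
Thus $\langle zV\rangle\le m^2/(16n)\le1/1600$. Moreover $\langle\one(\theta<1/12)\rangle\le1/12+1/n$ and $n\ge100$. By \eqref{eq:err}, $3\bar e\ge1/192-2/1600>3\cdot10^{-3}$.

\paragraph{Part (b)} Use the coordinate $y=4x-1\in[0,1]$ on the interval $[1/4,1/2]$, and fix $u\in(0,1)$. The agent edits each example in this interval independently. With probability $1-u$ she moves it from $y$ to $u+(1-u)y$, keeping its label. Otherwise she replaces it by a uniform point $y\in[0,u]$ with label $1$. The result is a sample of $c_{\theta+u(1-\theta)}$. Writing $V(\theta)$ for $V(c_\theta)$, Lemma \ref{lem:edit} gives
\[
\int_0^1 2\theta\,\big[V(\theta+u(1-\theta))-V(\theta)\big]\,d\theta\le(mu/4)^2 .
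\]
By \eqref{eq:lip}, $V$ is Lipschitz. Divide by $u$ and let $u\to0$. Dominated convergence and integration by parts give
\[
0\ge\int_0^12\theta(1-\theta)V'(\theta)\,d\theta=2\langle zV\rangle .
\]
By \eqref{eq:err}, $3\bar e\ge1/192$.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:chain}}

\begin{proof}
After deleting loops, we may assume that the concepts in the chain are distinct. Let $\pi(c_t)$ be proportional to $40^{-t}$. The \emph{index} of a sample is the least $t$ for which $c_t$ is consistent with it. All consistent concepts give a sample the same likelihood. An agent whose sample has index $t$ therefore assigns probability at least $39/40$ to the target being $c_t$.

Suppose an equilibrium has worst-case error at most $\eps$. Let
\[
e(x)=\frac1K\sum_i\PP\big(f_i(x)\ne c_0(x)\mid c=c_0\big),\qquad W=\{x:e(x)\le1/80\}.
\]
By Markov's inequality, $\D(W)\ge1-80\eps\ge7/8$. Since $c_0\in\Hy_\D$, both $W\cap\{c_0=0\}$ and $W\cap\{c_0=1\}$ have mass at least $1/8$.

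We show by induction on the index $t$ of her sample that every agent's report agrees with $c_0$ on $W$. Fix $x\in W$, and first condition on $c=c_t$.
\begin{itemize}
\item If $t=0$, a random peer disagrees with $c_0$ at $x$ with probability at most $\frac K{K-1}e(x)\le1/40$.
\item If $t\ge1$, the peer's sample is consistent with $c_{t-1}$ with probability at least $39/40$. It then has index less than $t$, and his report agrees with $c_0$ at $x$ by induction.
\end{itemize}
In both cases, removing the conditioning shows that the agent's belief satisfies $|b(x)-c_0(x)|\le1/20$ on $W$. It follows that both $\bar b$ and $1-\bar b$ are at least $\frac18\cdot\frac{19}{20}>\frac1{20}$. By \eqref{eq:br}, every best response agrees with $c_0$ on $W$. This completes the induction.

Hence $\err(c_n)\ge\dist(c_0,c_n)-80\eps\ge20\eps$, a contradiction.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:cell}}

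\begin{proof}
Consider a decisive sample whose cell has representative $h$. The target certainly lies in this cell. Whichever member it is, a peer is not an adversary and has a decisive sample with probability at least $\lambda=0.81$, and then he reports $h$. So the agent's belief has the form $b=\lambda h+(1-\lambda)\rho$, where $\rho$ takes values in $[0,1]$. If $h(x)=1$, then
\[
b(x)-\bar b\ge\lambda\,\D(h=0)-(1-\lambda)\ge0.81/4-0.19>0 .
\]
Symmetrically, $b(x)<\bar b$ if $h(x)=0$. By \eqref{eq:br}, $h$ is the unique best response.

Now fix these reports on all decisive samples. Consider the finite game whose players are the pairs of an agent and a nondecisive sample of positive probability, each maximizing her conditional expected payment. It has a mixed Nash equilibrium. By the first part, this completes the cell protocol to an equilibrium of CA. A report is within $\eps$ of the target whenever the sample is decisive, so $\err(c)\le\eps+\delta$ for every $c$ in the support of the prior.
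\end{proof}

\subsection*{Proof for Lemma \ref{lem:gap}}

\begin{proof}
Let $T=10d+20$, and suppose some chain has step $\tau>0$ and span at least $40^T\tau$. We derive a contradiction.

\paragraph{Splitting a chain} Consider a chain with step at most $\tau$, endpoints $h,h'$, and span $s\ge40\tau$. Let $Q$ be $\D$ conditioned on $\{h\ne h'\}$. Its \emph{prefix} is the longest initial segment whose members are all within $s/20$ of $h$. Its \emph{suffix} is the longest final segment whose members are all within $s/20$ of $h'$. Each has span at least $s/20-\tau\ge s/40$. For $x\sim Q$, any member of the prefix differs from $h$ at $x$ with probability at most $1/20$. The same holds for the suffix and $h'$.

\paragraph{A tree with few errors} Splitting repeatedly gives a complete binary tree of chains of depth $T$. At each internal node, draw a point $x$ from that node's distribution $Q$. Label the edge to the prefix by $h(x)$ and the edge to the suffix by $h'(x)=1-h(x)$.

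Before drawing the points, choose a concept from the chain at each leaf. It belongs to every chain above that leaf. In expectation, it therefore disagrees with at most $T/20$ of the edge labels on its path. Call the leaf \emph{good} if it disagrees with at most $T/10$. By Markov's inequality each leaf is good with probability at least $1/2$. Fix a choice of the points with at least $2^{T-1}$ good leaves.

\paragraph{Counting good leaves} For a good leaf, run the learner of (F2) on the points of its path, labeled by the leaf's concept. Record the rounds in which the learner errs, and the rounds in which the concept disagrees with the edge label. Both sets have size at most $T/10$.

These two sets determine the leaf. Indeed, if the path and the concept's labels are known up to some round, then so are the next point and the learner's prediction. The first set then gives the concept's label at that point, and the second gives the next edge. The binary entropy of $1/10$ is less than $0.47$, so
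\[
2^{T-1}\le\Bigg(\sum_{l\le T/10}\binom Tl\Bigg)^2\le2^{0.94T}.
\]
This is false for $T\ge20$.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:upper}}

\begin{proof}
(a) Join two members of $\Hy_\D$ if their distance is less than $\tau$, and take the connected components as cells. By the definition of $\tau_\Hy(\eps)$, each cell has diameter less than $\eps$. For a fixed target $c$, the sets $\{c'\ne c\}$ with $c'\in\Hy_\D$ form a family of VC dimension at most $v$. By (F3), with probability at least $1-\delta$ every consistent concept is at distance less than $\tau$ from $c$. The sample is then decisive.

(b) For a nonempty subset $B$ of the support of $\D$, let its \emph{rank} $r(B)\in\{0,\dots,k\}$ be the dual Littlestone dimension of $\Hy$ restricted to $B$. Rank is monotone under inclusion, and has two further properties.
\begin{itemize}
\item[(R1)] If a concept splits $B$ into two nonempty parts, one of them has rank less than $r(B)$. Otherwise, placing the concept above the trees of the two parts gives a deeper tree for $B$.
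\item[(R2)] The VC dimension of $\Hy$ on $B$ is less than $2^{r(B)+1}$. Indeed, a shattered set of $2^l$ points can be halved repeatedly, giving a tree of depth $l$.
\end{itemize}
A \emph{literal} is a set $\{c=0\}$ or $\{c=1\}$ with $c\in\Hy$. Put $\eta=1/(k+1)$ and $a=\eta\eps2^{-k}/6$. Call a nonempty set $B$ \emph{heavy} if it is an intersection of at most $k+4$ literals and $\D(B)\ge a\,2^{r(B)}$. Join two members of $\Hy_\D$ if the set on which they disagree contains no heavy set. The cells are the connected components.

\paragraph{The sample is decisive} Let $\mathcal F_r$ be the family of nonempty intersections of at most $k+4$ literals that have rank $r$. Suppose $\mathcal F_r$ shatters a set $P$ of size $s\ge w:=2^{r+1}$. Then $P$ lies inside a member of $\mathcal F_r$, so $r(P)\le r$. By (R2) and Sauer's lemma, literals have at most $2(es/w)^w$ traces on $P$. Hence
\[
2^s\le\big(2(es/w)^w\big)^{k+4},\qquad\text{so}\qquad s/w\le(k+4)\log_2(2es/w)\le3(k+4)\sqrt{s/w}.
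\]
Thus $\mathcal F_r$ has VC dimension $O(k^22^r)$.

Apply (F3) to $\mathcal F_r$ with $\alpha=a2^r$ and failure probability $\delta/(k+1)$. The required sample size is
\[
O\left(\frac{k^22^r\log(2/a)+\log(2(k+1)/\delta)}{a2^r}\right)=O\left(\frac{k^42^k}{\eps}\log\frac1{\eps\delta}\right).
\]
By a union bound over $r$, the sample meets every heavy set with probability at least $1-\delta$. Every consistent concept is then joined to the target, so the sample is decisive.

\paragraph{The cells are small} Suppose $c_0,\dots,c_n$ is a path in the graph with $\dist(c_0,c_n)\ge\eps$. After reversing the path if necessary, $B_0=\{c_0=0\}\cap\{c_n=1\}$ has mass at least $\eps/2$. We construct nested sets $B_l\subseteq B_0$ such that $B_l$ is an intersection of $l+2$ literals and
\[
r(B_l)\le k-l,\qquad \D(B_l)\ge\frac\eps2\Big(\frac{1-\eta}2\Big)^l .
\]
Suppose $B_l$ is given, with $l\le k$. Since $(1-\eta)^k>1/3$, we have $\eta\,\D(B_l)\ge a2^{k-l}$. For each $t$, the set $B_l\cap\{c_{t-1}=0\}\cap\{c_t=1\}$ must have mass less than $\eta\,\D(B_l)$. Otherwise it would be heavy, and $c_{t-1}$ would not be joined to $c_t$.

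The fraction $\D(c_t=1\mid B_l)$ therefore goes from $0$ at $t=0$ to $1$ at $t=n$, and rises by less than $\eta$ at each step. At some $t$ it lies in $[(1-\eta)/2,(1+\eta)/2]$. This $c_t$ splits $B_l$ into two parts, each with at least a $(1-\eta)/2$ share of the mass. By (R1) one of them has smaller rank, and we take it as $B_{l+1}$.

The set $B_{k+1}$ is nonempty and has negative rank, which is impossible.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:robust}}

\begin{proof}
Let $c_0,\dots,c_n$ be the chain. Fix a strictly $\gamma$-robust protocol and a value of the seed. Call agent $i$ \emph{active} at $t$ if she receives a recommendation with positive probability under $c_t$. Under the prior concentrated on $c_t$, her belief about her peers does not depend on her sample. Each of her recommendations is a unique best response, so they all equal one message $a_i(t)$.

We claim that $a_i(t)$ is the same for all $t$ at which $i$ is active. If not, take the least $t$ such that $a_i(s)\ne a_i(t)$ for some agent $i$ and some $s<t$. For each peer $j$ we find a message distribution $\nu_j$ that arises in a $\gamma$-corrupted play under $c_t$, and also in one under $c_s$.
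\begin{itemize}
\item Suppose $j$ is active at some index before $t$. By minimality he is recommended the same message $a_j$ at all such indices. Under $c_t$, let him send $a_j$ whenever he is an adversary or receives $\bot$, and let $\nu_j$ be the resulting distribution. With probability at least $1-\gamma$ his sample is consistent with $c_{t-1}$, and then $A_j(Z_j)\in\{a_j,\bot\}$. So $\nu_j(a_j)\ge1-\gamma$. Under $c_s$, let him send $a_j$ on $\bot$. He then always sends $a_j$ unless he is an adversary, and the adversary can supply the remaining mass $\gamma$ of $\nu_j$.
\item Suppose $j$ is not active before $t$. Take $\nu_j$ from any corrupted play under $c_t$. Under $c_s$ he always receives $\bot$, so $\nu_j$ is possible there too.
\end{itemize}
Both $a_i(s)$ and $a_i(t)$ are thus the unique best response to $\prod_{j\ne i}\nu_j$. This contradiction proves the claim.

No hypothesis is within $\eps$ of both $c_0$ and $c_n$. So for each seed, under at least one of these two targets, agent $1$ is never recommended a message that decodes to within $\eps$ of the target. Averaging over the seed, her two success probabilities sum to at most $1$. They cannot both exceed $1/2$.
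\end{proof}

\subsection*{Proof for Theorem \ref{thm:main}}

\begin{proof}
The upper bounds in (b) and (c) follow from Theorem \ref{thm:upper} and Lemma \ref{lem:cell}, with both parameters set to $\eps/2$. Together with Lemma \ref{lem:gap} and $v\le d$, the bound in (b) gives finiteness in (a) and the upper bound in (d). The lower bound in (b) follows from Theorems \ref{thm:chain} and \ref{thm:robust}, because $\tau_\Hy$ is nondecreasing.

Suppose $\Hy$ contains a ladder of length $n$. Give each of $x_1,\dots,x_n$ mass $100\eps/n$, and divide the remaining mass equally between $x_0$ and $x_{n+1}$. The ladder is then a chain of span $100\eps$ and step $100\eps/n$. Theorems \ref{thm:thresholds}, \ref{thm:chain} and \ref{thm:robust} give
\[
\mavg(\eps)\ge\frac{\sqrt n}{10},\qquad m^*(\eps)\ge\frac n{4000\,\eps}.
\]
By (F1), all three quantities are infinite when $d=\infty$. This completes (a).

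For (c), order $\{0,1\}^k$ by binary value. Initial segments are halfspaces, so there is a ladder of length $2^k-2$. A dual tree of depth $l$ needs $2^l$ distinct points, so $d^*\le k$.

For (d), the class formed by a ladder of length $2^k-1$ has $2^k$ members, and hence Littlestone dimension at most $k$.
\end{proof}

\end{document}
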